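# Pólya tree posterior distributions for a centre of symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract**

A classical Bayesian treatment of the symmetric location model puts a Pólya tree prior on the error density. The resulting posterior for the centre is known to be consistent. We determine its rate for smooth error densities, when the parameters of the tree grow polynomially or exponentially with the depth. The rate is never $n^{-1/2}$: its exponent is at most $4/9$, and it is $1/4$ for the customary quadratic parameters. The posterior is polynomially narrower than its own error, so that credible intervals have coverage tending to zero. For rapidly growing parameters, the posterior mean has Chernoff's limit law. Averaging the log marginal likelihood over nearby centres restores an efficient Bernstein–von Mises theorem.

## 1 Introduction

A Pólya tree is a random probability measure obtained by splitting mass in independent Beta proportions along nested partitions [21]. If the Beta parameters grow fast enough, it has a density [20]. This density jumps at the endpoints of all the cells.

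Castillo [6] showed that the jumps do little harm in density estimation. Suitably tuned Pólya trees attain minimax rates in the supremum norm for Hölder regularities up to one. They also satisfy Bernstein–von Mises (BvM) and Donsker theorems, so that smooth linear functionals are estimated efficiently. Adaptive versions were obtained in [7], [8], and higher regularities were reached with ensembles of shifted trees in [22].

In [6] the partition is fixed. When a Pólya tree models an error distribution, as in [1], [15], [17], the partition is attached to an unknown parameter and slides across the data as this parameter varies. We ask whether the jumps remain harmless in that case.

We consider the estimation of the centre $\theta$ of an unknown symmetric density. This is a favourable problem, since not knowing the density costs no Fisher information. Dirichlet priors can nevertheless be inconsistent for location parameters [12], [13]. Ghosal, Ghosh and Ramamoorthi [15] proved that symmetrised Pólya trees with $\sum_l a_l^{-1/2}<\infty$ are consistent, and this was extended to regression in [1]. For smoother priors, such as Dirichlet mixtures of normals, an efficient BvM theorem holds [9]. We know of no rate or limit law for the Pólya tree posterior of $\theta$.

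From [6] and [9] one might expect a BvM theorem for some range of tree parameters. We show that it fails throughout a family that contains the parameters of [6] and those commonly used in practice, and we describe what happens instead. Dependence on the partition is a familiar objection to Pólya trees, see e.g. [18]. Our results show that it costs a power of $n$.

### 1.1 Definition

Let $I^l_k=[k2^{-l},(k+1)2^{-l})$. Under the Pólya tree $PT(a_l)$ on $[0,1)$, each interval of level $l-1$ gives an independent $\mathrm{Beta}(a_l,a_l)$ fraction of its mass to its left half. We take
$$a_l=a\,l^{\nu}2^{2l\delta},\qquad a>0,\quad \delta\ge0,\quad \nu\ge 0,\quad\text{with }\nu>1\text{ if }\delta=0. \tag{1}$$
Then $\sum_l a_l^{-1}<\infty$, and the tree has a density $f$. The choices in [6] have $\delta>0$ and $\nu\in\{0,1\}$. The usual choice in applications is $a_l=al^2$.

Let $g$ be a positive even density on $\mathbb R$. Set
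$$w(x)=2\int_0^x g,\qquad T(x)=|w(x)|,\qquad x_u=w^{-1}(u).$$
Given $(\theta,f)$, the observations $X=(X_1,\dots,X_n)$ are modelled as i.i.d. with density $g(x-\theta)f(T(x-\theta))$. A priori $f\sim PT(a_l)$. Independently, $\theta$ has a continuous positive density $\pi$ on a compact interval $\Theta$. The posterior density of $\theta$ is
$$\pi(\theta\,|\,X)\propto\pi(\theta)e^{\Lambda(\theta)},\qquad \Lambda(\theta)=\log\int\prod_{i=1}^n g(X_i-\theta)f(T(X_i-\theta))\,dPT(f),$$
and we write $\bar\theta_n$ for its mean.

### 1.2 Assumptions and rates

The data are i.i.d. with density $p_0(\cdot-\theta_0)$, where $\theta_0$ is interior to $\Theta$ and $p_0$ is even. We assume the following throughout.

**(H)** The functions $u\mapsto g(x_u)$ and $u\mapsto p_0(x_u)/g(x_u)$ extend to $C^\infty$ functions on $[-1,1]$. The second is positive and not constant.

Let $f_0$ be the restriction of the second function to $[0,1]$, so that $p_0=g\cdot f_0\circ T$. Let $\mathcal I=\int p_0'^2/p_0$. Condition (H) holds, for instance, if $g$ is logistic and $p_0=\{g(\cdot-1)+g(\cdot+1)\}/2$, or if $g$ and $p_0$ are Cauchy densities with different scales.

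Let $L$ be the largest integer with $a_L2^L\le n$, and put
$$h=2^{-L}=n^{-\frac1{2\delta+1}+o(1)},\qquad b=h+(nh)^{-1/2}.$$
Thus $h$ is the width of the smallest cells in which the data outweigh the prior. One has $nh\asymp a_L\to\infty$ and $b\to0$. Finally, define
$$\rho(\delta)=\begin{cases}\dfrac{4\delta+1}{8\delta+4},&0\le\delta\le 3/4,\\[2mm] \dfrac{4\delta}{6\delta+3},&3/4\le\delta\le1,\\[2mm] \dfrac{2\delta+2}{6\delta+3},&\delta\ge1.\end{cases}$$
This function increases from $\rho(0)=1/4$ to $\rho(1)=4/9$, and then decreases to $1/3$.

### 1.3 Outline

Section 2 presents the rate, the limit law and the corrected procedure. Section 3 proves the first two results. Section 4 proves the third and contains the auxiliary probabilistic lemmas.

## 2 Main results

### 2.1 Posterior convergence rates

**Theorem 1.** *Assume (1) and (H). Then, in probability,*
$$\frac{\log|\bar\theta_n-\theta_0|}{\log n}\to-\rho(\delta). \tag{2}$$
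*Moreover, there is $\eta>0$ such that, with probability tending to one,*
$$\pi(\theta\,|\,X)\le e^{-n^\eta}\qquad\text{whenever }|\theta-\bar\theta_n|\ge n^{-\rho(\delta)-\eta}. \tag{3}$$

Statement (2) is both an upper and a lower bound. Together with (3), it says that the posterior sits in a small interval at distance $n^{-\rho(\delta)+o(1)}$ from the truth. There are three immediate consequences, valid for every choice in (1).

1. For each $\epsilon>0$, the posterior mass of $\{|\theta-\theta_0|\le n^{-4/9-\epsilon}\}$ tends to zero. For $a_l=al^2$, one may replace $4/9$ by $1/4$.
2. Equal-tailed intervals and highest posterior density sets, at any fixed level in $(0,1)$, contain $\theta_0$ with probability tending to zero.
3. The Donsker theorem of [6] does not extend to an unknown centre. Indeed, the distribution function of an observation equals $1/2$ at $\theta$. Under the posterior, its uniform distance to the truth is therefore at least $n^{-\rho(\delta)-o_P(1)}$.

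### 2.2 Limiting distribution of the posterior mean

For $z\ge0$ set
$$\psi_l(z)=\log\Big(1+\frac z{a_l}\Big)-\log\Big(1+\frac z{2a_{l+1}}\Big),\qquad c_l(u)=\psi_l'\big(n2^{-l}f_0(u)\big).$$
With $\mathcal D_l=\{k2^{-l}:0<k<2^l\}$, define
$$\sigma_n^2=2n^2\sum_{l,l'\ge1}\ \sum_{u\in\mathcal D_{l\wedge l'}}p_0(x_u)c_l(u)c_{l'}(u)\Big\{2^{1-(l\vee l')}f_0(u)+n4^{-l-l'}f_0'(u)^2\Big\}. \tag{4}$$

**Theorem 2.** *Assume (1) and (H), with $\delta>3/4$. Then $\sigma_n^2\asymp h^{-2}+nh$ and*
$$\Big(\frac{n\mathcal I}{2\sigma_n}\Big)^{2/3}(\bar\theta_n-\theta_0)\ \to^d\ \operatorname*{argmax}_{y\in\mathbb R}\{W(y)-y^2\},$$
*where $W$ is a two-sided standard Brownian motion.*

The limit is Chernoff's distribution [10]. For $a_l=a4^l$, the normalisation is of exact order $n^{4/9}$. By (3), the same limit holds for the posterior median and for a single posterior draw.

### 2.3 Recovering a Bernstein–von Mises theorem

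The efficient information is still present in $\Lambda$. Let $k$ be a smooth even probability density supported in $[-1,1]$. For $\beta_n>0$, define a generalised posterior by
$$\tilde\Pi(d\theta\,|\,X)\propto\pi(\theta)\exp\Big\{\int\Lambda(\theta+\beta_ny)k(y)\,dy\Big\}d\theta .$$

**Theorem 3.** *Assume (1) and (H). If $\beta_n\to0$ and $\beta_n/b\to\infty$, then, in probability,*
$$\Big\|\tilde\Pi(\cdot\,|\,X)-N\Big(\theta_0-\frac1{n\mathcal I}\sum_{i=1}^n\frac{p_0'}{p_0}(X_i-\theta_0),\ \frac1{n\mathcal I}\Big)\Big\|_{TV}\to0 .$$

Equal-tailed intervals under $\tilde\Pi$ thus have asymptotically exact coverage and efficient length. The procedure uses only the conjugate formula for $\Lambda$.

### 2.4 Discussion

*Where does $4/9$ come from?* Here is an informal account. The function $\Lambda$ jumps whenever an observation crosses a cell boundary, by the jump of the log predictive density at that boundary. About $1/h$ boundaries matter, and each is crossed at a rate of order $n$. The jumps have a systematic part of order $h$ and a random part of order $(nh)^{-1/2}$. At scales below $h$, this suggests
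$$\Lambda(\theta_0+t)-\Lambda(\theta_0)\approx\sigma_nW(t)-n\mathcal It^2/2,\qquad \sigma_n^2\asymp nh+h^{-2}.$$
A coarse tree makes the first term of $\sigma_n^2$ large, and a fine tree the second. Hence $\sigma_n\gtrsim n^{1/3}$, and the maximiser is of order $(\sigma_n/n)^{2/3}\gtrsim n^{-4/9}$. When $\delta<3/4$ the error exceeds $h$ and the fluctuations saturate. This gives the first branch of $\rho$.

*Related phenomena.* Semiparametric BvM theorems can fail through a bias, as in [5]. Here the expectation of $\Lambda$ has the correct maximiser and curvature, and the failure is due to its fluctuations. The mechanism is that of cube root asymptotics [19], familiar from fitting a step function with one unknown split to a smooth curve [2]. In our setting infinitely many splits move together, and their heights depend on the data.

*Scope.* Condition (H) excludes a Gaussian $g$, and the case $p_0=g$ in which the prior guess is exactly right. We do not identify a limit law for $\delta\le3/4$, and the value of $\eta$ in (3) is not optimised.

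## 3 Proofs

### 3.1 Preliminaries and notation

By translation, take $\theta_0=0$, and let $P_0$ have density $p_0$. All estimates are for large $n$ and are uniform in $\theta$ over a compact neighbourhood of $\Theta$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $|\cdot|_2$ for the norm of $L^2(P_0)$ or $L^2(P_0\otimes P_0)$. Implicit constants may depend on $p$, $p_0$ and the prior. The letter $c$ denotes a positive constant that may change from line to line.

We write $Y\prec y$ if $\|Y\|_p\le C_{p,\epsilon}n^\epsilon y$ for all $p\ge1$ and $\epsilon>0$, uniformly in the other parameters. This relation is preserved by maxima over polynomially many variables.

**1. The folded sample.** Let $v(u)=2g(x_u)$. This function is smooth on $[-1,1]$ and vanishes at $\pm1$. Since $w'=v\circ w$ and $(\log g)'=v'\circ w$, all derivatives of $\log g$ and $\log p_0$ are bounded. Also, $g$ and $p_0$ are bounded and $T$ is Lipschitz.

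The map $\Phi_\theta(u)=w(x_u+\theta)$ is the flow of $v$, and
$$p_0(x_u+\theta)/g(x_u)=f_0(|\Phi_\theta(u)|)\,\partial_u\Phi_\theta(u).$$
Hence the density of $T(X_1-\theta)$,
$$q_\theta(u)=\frac{p_0(x_u+\theta)+p_0(x_u-\theta)}{2g(x_u)},$$
is positive and smooth in $(\theta,u)$, up to $u=1$. It is even in $\theta$, and $q_0=f_0$. In particular, $\sup_u|q_\theta(u)-q_0(u)|\lesssim\theta^2$.

Put
$$p^*_\theta(x)=\tfrac12\{p_0(x)+p_0(2\theta-x)\}=g(x-\theta)q_\theta(T(x-\theta)),\qquad K(\theta)=P_0\log(p_0/p_\theta^*).$$
The $\theta$-derivatives of $\log p_\theta^*$ are bounded, and the score at $0$ is $-p_0'/p_0$. A density cannot have two centres of symmetry, so $K>0$ away from $0$. Therefore
$$K(\theta)\asymp\theta^2,\qquad K(\theta)=\mathcal I\theta^2/2+o(\theta^2)\quad(\theta\to0). \tag{5}$$

**2. The marginal likelihood.** For $u_1,\dots,u_m\in[0,1)$, with cell counts $N(I_k^l)$,
$$\ell(u_1,\dots,u_m):=\log\int\prod_if(u_i)\,dPT(f)=-\sum_{j=0}^{m-1}\log\Big(1+\frac j{2a_1}\Big)+\sum_{l\ge1}\sum_k\sum_{j=0}^{N(I_k^l)-1}\psi_l(j). \tag{6}$$
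To see this, stop the tree at depth $J$. At each node use, for $Y\sim\mathrm{Beta}(a_l,a_l)$,
$$E(2Y)^i(2-2Y)^{i'}=\frac{\prod_{j<i}(1+j/a_l)\prod_{j<i'}(1+j/a_l)}{\prod_{j<i+i'}(1+j/(2a_l))},$$
and collect the factors belonging to each cell. The remainder at depth $J$ is $O(m^2/a_J)$. The same formula, with tied points, shows that the martingale of stopped densities at a given point is bounded in every $L^p$. One may therefore let $J\to\infty$.

Let $A_l^\theta(x)$ be the set of $y$ such that $T(y-\theta)$ and $T(x-\theta)$ lie in the same interval of level $l$. Let $\chi_l^\theta(x,y)$ be the indicator of this relation. Let $N_l^\theta(x)$ be the number of sample points in $A_l^\theta(x)$. Note that $P_0(A_l^\theta(x))\asymp2^{-l}$.

For a symmetric function $F$ of a finite sample, $D_xF$ denotes its increment when $x$ is added to the sample. Put $\kappa_l(z)=\psi_l(z+1)-\psi_l(z)>0$. For a sample of size $m$, (6) gives
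$$D_x\Lambda(\theta)=\log g(x-\theta)-\log\Big(1+\frac m{2a_1}\Big)+\sum_l\psi_l(N_l^\theta(x)), \tag{7}$$
$$D_yD_x\Lambda(\theta)=\log\frac{2a_1+m}{2a_1+m+1}+\sum_l\kappa_l(N_l^\theta(x))\,\chi_l^\theta(x,y). \tag{8}$$
These quantities will be evaluated on i.i.d. samples of size $n-1$ or $n-2$.

**3. Scales.** Put $\mu_l=n2^{-l}$ and $\gamma_l=a_l/(a_l+\mu_l)^2$. Then $a_l+\mu_l\gtrsim nh$ for all $l$, and $\gamma_L\asymp1/(nh)$. Moreover,
$$\gamma_l\lesssim\gamma_L2^{-(2+2\delta)(L-l)}\quad(l\le L),\qquad \gamma_l\lesssim\gamma_L(L/l)^\nu2^{-2\delta(l-L)}\quad(l\ge L).$$
It follows that
$$\sum_l\gamma_l\mu_l^\zeta\lesssim(nh)^{\zeta-1},\qquad0\le\zeta\le2, \tag{9}$$
with an extra factor $L$ when $\delta=0$ and $\zeta\in\{0,2\}$. For $\delta>0$, the bounds on the terms decay geometrically in $|l-L|$. In all cases $\sum_l\gamma_l\mu_l2^{-l}\lesssim b$. We also have, uniformly in $y$,
$$\int\sum_l\gamma_l\chi_l^\theta(x,y)\,dP_0(x)\lesssim1/n. \tag{10}$$

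The size of the fluctuations of $\Lambda$ over a distance $t$ will be described by
$$\omega(t)=\sqrt n\,b\,(1\wedge t/h)^{1/2}.$$
Let $r$ solve $nr^2=\omega(r)$, and put $s=nr^2$. Explicitly,
$$r=(b^2/n)^{1/4}\wedge\big(b^2/(nh)\big)^{1/3}=n^{-\rho(\delta)+o(1)}.$$
Thus $\sqrt n\,r\ge n^{1/18-o(1)}$. Furthermore,
$$r\le n^{-c}b,\qquad \sqrt n\,b\le n^{-c}s^2. \tag{11}$$
The first bound follows from $r\le b(nb^2)^{-1/4}$ and $nb^2\gtrsim n^{1/3}$. The second follows from $s^2/(\sqrt n\,b)=\sqrt n\,b(1\wedge r/h)\ge\sqrt n\,r$. The two regimes are distinguished by
$$\begin{aligned}&r\le n^{-c}h,\quad nh\ge n^c&&\text{if }\delta>3/4,\\ &b\asymp(nh)^{-1/2},\quad s=\sqrt n\,b\,n^{o(1)}&&\text{if }\delta\le3/4.\end{aligned} \tag{12}$$

Let $R=n^{\eta_0}r$, where $\eta_0>0$ is sufficiently small. In particular, we take $R\le n^{-c}b$ and $\sqrt nR\le s$. Let $\mathcal G=\Theta\cap n^{-5}\mathbb Z$, and set
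$$M(\theta)=E[\Lambda(\theta)-\Lambda(0)],\qquad Z(\theta)=\Lambda(\theta)-\Lambda(0)-M(\theta),$$
$$V(\theta,\theta')=\operatorname{Var}(Z(\theta)-Z(\theta')).$$
For disjoint nonempty finite sets $S_1,S_2$, write $\Delta(z)=\max_{S_1}z-\max_{S_2}z$.

### 3.2 Proof of Theorem 1

The proof uses Lemmas 1–3, which follow it, and Lemmas 4–7 of the Appendix.

*Step 0, choice of constants.* Let $\hat\theta$ maximise $\Lambda$ on $\mathcal G$. Take $c$ from Lemma 3, and then $c_1\le\min(c,\eta_0,1/20)$ from Lemma 4. Put $\varepsilon_n=n^{-c_1}s$, so that $\varepsilon_n\ge n^{1/20}$.

Fix any $\eta\in(0,c_1/4)$. Let $t$ be $n^{-\eta}r$, rounded to a multiple of $n^{-5}$. By Lemma 3(i),
$$V(\theta,\theta')\gtrsim n^{-\eta}s^2\qquad\text{if }|\theta|,|\theta'|\le R\text{ and }|\theta-\theta'|\ge t. \tag{13}$$

*Step 1, upper bound.* The ratio $\omega(y)/\sqrt y$ is nonincreasing in $y$. So Lemma 2 gives
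$$\max_{\theta\in\mathcal G,\ |\theta|\ge n^\eta r}\frac{|Z(\theta)|}{n\theta^2}\prec\frac1{\sqrt n\,r}+n^{-3\eta/2}.$$
By Lemma 2 and (5), $-M(\theta)\asymp n\theta^2$. Hence, with probability tending to one, $\Lambda(\theta)\le\Lambda(0)-s$ at all these grid points. In particular, $|\hat\theta|\le n^\eta r$.

*Step 2, concentration around $\hat\theta$.* Cover the window $[-n^\eta r,n^\eta r]$ by $O(n^{2\eta})$ subintervals of length $t$. For one of them, let $S_1$ be its set of grid points. Let $S_2$ consist of the grid points of the window at distance at least $t$ from this subinterval.

Let $G$ be centred Gaussian with the covariance of $Z$ on $S_1\cup S_2$. Lemma 2 gives $E\max G\prec n^{\eta/2}s$. Lemmas 4 and 5, with (13), yield
$$P\big(|\Delta(Z+M)|\le\varepsilon_n\big)\le n^{-c_1+3\eta/2+o(1)}.$$
Since $7\eta/2<c_1$, with probability tending to one this event occurs for none of the subintervals.

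Apply this to the subinterval containing $\hat\theta$, and use Step 1. We obtain
$$\Lambda(\theta)\le\Lambda(\hat\theta)-\varepsilon_n\qquad\text{for all }\theta\in\mathcal G\text{ with }|\theta-\hat\theta|\ge2t.$$
By Lemma 6, $\int\pi e^\Lambda\ge n^{-C}e^{\Lambda(\hat\theta)}$, and $\Lambda$ is everywhere within $C\log n$ of its value at the nearest grid point. Thus, with probability tending to one,
$$\sup_{|\theta-\hat\theta|\ge3t}\pi(\theta\,|\,X)\le e^{-\varepsilon_n/2},\qquad|\bar\theta_n-\hat\theta|\le4t. \tag{14}$$

*Step 3, lower bound.* Fix an integer $J\ge1$. Define
$$U_j=\mathcal G\cap[(3j-1)t,(3j+1)t],\qquad \Delta_j=\max_{U_j}Z-\max_{0<|i-j|\le J}\ \max_{U_i}Z .$$
The events $\{\Delta_j>0\}$, $0\le j\le J$, are disjoint.

Let $G$ be centred Gaussian with the covariance of $Z$ on $\bigcup_{|i|\le J}U_i$. Let $\Delta^G$ be the analogue of $\Delta_0$ for $G$. By Lemma 3(ii), the translate of $G$ by $3jt$ may be used in Lemma 4. Hence $P(\Delta^G>\varepsilon_n)\le P(\Delta_j>0)+o(1)$ for each $0\le j\le J$. Summing over $j$ gives
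$$P(\Delta^G>\varepsilon_n)\le\frac1{J+1}+o(1).$$

On these windows, $|M|\le C_Jn^{-2\eta}s$. So $\hat\theta\in U_0$ implies $\Delta_0\ge-2C_Jn^{-2\eta}s$. Another application of Lemma 4 gives
$$P(|\hat\theta|\le t)\le\frac1{J+1}+P\big(|\Delta^G|\le3C_Jn^{-2\eta}s\big)+o(1).$$
Here $E\max G\prec s$. By Lemma 5 and (13), the probability on the right is at most $n^{-\eta+o(1)}$. As $J$ is arbitrary, $P(|\hat\theta|\le t)\to0$.

Steps 1 and 3 hold for arbitrarily small $\eta$, so $|\hat\theta|=n^{-\rho(\delta)+o_P(1)}$. Using (14) for one fixed $\eta$ gives (2). It also gives (3), with $\eta/2$ in place of $\eta$. □

**Lemma 1.** *For every $p\ge2$, the following hold uniformly in $x$.*

*(i) $\|D_x\Lambda(\theta)-\log p_\theta^*(x)\|_p\lesssim b$.*

*(ii) Let $1/n\le t\lesssim1$ and $|\theta|,|\theta'|\le t$. Put $B_l=\bigcup_{u\in\mathcal D_l}(\{\pm x_u\}+[-t,t])$. Then*
$$\|N_l^\theta(x)-N_l^{\theta'}(x)\|_p\lesssim\lambda_l(x):=1+\mu_lt+\sqrt{n(t\wedge2^{-l})}+(\mu_l2^{-l}+\sqrt{\mu_l})1_{B_l}(x),$$
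$$\|D_x\Lambda(\theta)-D_x\Lambda(\theta')\|_p\lesssim e(x):=t+\sum_l\gamma_l\lambda_l(x).$$
*Moreover, $\sup e\lesssim t+Lb$ and $\sqrt n\,|e|_2\lesssim\sqrt n\,t+L\omega(t)$.*

*Proof.* (i) Let $m$ be the sample size and $z=q_\theta(T(x-\theta))$. By telescoping,
$$\sum_l\psi_l(m2^{-l}z)=\log\big(1+mz/(2a_1)\big).$$
So, by (7), the difference to be bounded is
$$O(1/n)+\sum_l\big\{\psi_l(N_l^\theta(x))-\psi_l(m2^{-l}z)\big\}.$$
As $q_\theta$ is Lipschitz, $EN_l^\theta(x)=m2^{-l}z+O(\mu_l2^{-l})$. Lemma 7 and (9) bound the $L^p$ norm of the sum by a multiple of
$$\sum_l\gamma_l\big(\mu_l2^{-l}+\mu_l^{1/2}+\mu_l^{1/(2p)}\big)\lesssim b.$$

(ii) Outside $B_l$, the interval of level $l$ containing $T(x-\theta)$ does not depend on $\theta\in[-t,t]$. The difference of the counts is then a sum of i.i.d. variables in $\{0,\pm1\}$. Each is nonzero with probability $O(t\wedge2^{-l})$ and has mean $O(2^{-l}t)$.

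For $x\in B_l$, both counts are within $O(\mu_l(2^{-l}+t)+\sqrt{\mu_l}+1)$ of $\mu_lf_0(T(x))$ in $L^p$. The two displayed bounds now follow from Lemma 7 and (7).

The bound on $\sup e$ follows from (9), and it implies the bound on $|e|_2$ when $t\ge h$. Finally, $P_0(B_l)\lesssim t2^l$ gives
$$|\lambda_l|_2\lesssim\mu_lt+\sqrt{nt}+\sqrt{t/n}\,\mu_l^{3/2}. \tag{15}$$
By (9), $|e|_2\lesssim t+Lb\sqrt{t/h}$. □

**Lemma 2.** *Let $\Lambda^*(\theta)=\sum_i\log p^*_\theta(X_i)$. Then*
$$M(\theta)=-nK(\theta)+O(nb\theta^2),\qquad\operatorname{Var}(\Lambda(\theta)-\Lambda^*(\theta))\lesssim nb^2 .$$
*If $|\theta|\le t$ and $1/n\le t\lesssim 1$, then $Z(\theta)\prec\sqrt n\,t+\omega(t)$.*

*Proof.* Let $q^\tau=q_0+\tau(q_\theta-q_0)$ for $0\le\tau\le1$, and let $E_\tau$ refer to sampling from $q^\tau$. The proof of Lemma 1(i) uses only that the density is Lipschitz and bounded below. It therefore gives $E_\tau D_u\ell=\log q^\tau(u)+O(b)$. Since $q_\theta-q_0$ integrates to zero and is $O(\theta^2)$,
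$$\frac d{d\tau}E_\tau\ell=n\int(q_\theta-q_0)(u)\,E_\tau D_u\ell\,du=n\frac d{d\tau}\int q^\tau\log q^\tau+O(nb\theta^2).$$
Integrating in $\tau$ and adding $nP_0\log\{g(\cdot-\theta)/g\}$ proves the first claim. The second follows from Lemma 1(i) and the Efron–Stein inequality [14].

For the third, let $F=\Lambda(\theta)-\Lambda(0)$, and let $X^{(j)}$ be the sample without $X_j$. The Doob decomposition of $Z(\theta)$ is
$$Z(\theta)=\sum_{j=1}^nd_j(\theta),\qquad d_j(\theta)=k_j^\theta(X_j)-P_0k_j^\theta, \tag{16}$$
where $k_j^\theta(x)=E[D_xF(X^{(j)})\,|\,X_1,\dots,X_{j-1}]$. By Lemma 1(ii), $\|k_j^\theta(x)\|_p\lesssim e(x)$.

Rosenthal's martingale inequality [16, Theorem 2.12] and Minkowski's inequality give
$$\|Z(\theta)\|_p\lesssim\Big\|\sum_jP_0(k_j^\theta)^2\Big\|_{p/2}^{1/2}+\Big(\sum_j\|d_j(\theta)\|_p^p\Big)^{1/p}\lesssim\sqrt n\,|e|_2+n^{1/p}\sup e .$$
Since $b\le\omega(t)$ and $p$ can be taken arbitrarily large, the claim follows. □

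**Lemma 3.** *If $\eta_0$ is small enough, there is $c>0$ such that the following hold whenever all arguments of $V$ lie in $[-R,R]$.*

*(i) $V(\theta,\theta')\ge C^{-1}\omega(|\theta-\theta'|)^2-n^{-c}s^2$.*

*(ii) $|V(\theta+\tau,\theta'+\tau)-V(\theta,\theta')|\le n^{-c}s^2$.*

*(iii) If $\delta>3/4$, then $\sigma_n^2\asymp nb^2/h$ and $\big|V(\theta,\theta')-\sigma_n^2|\theta-\theta'|\big|\le n^{-c}s^2$.*

*Proof.* Let $t=\theta-\theta'>0$ and $F=\Lambda(\theta)-\Lambda(\theta')$. We use Lemma 1(ii) with $R$ in place of $t$. The Hoeffding decomposition of $F$ gives
$$V(\theta,\theta')=n|F_1|_2^2+\binom n2|F_2|_2^2+V_3,\qquad0\le V_3\le\binom n2\iint\operatorname{Var}(D_yD_xF)\,dP_0(x)dP_0(y). \tag{17}$$
Here $F_1$ is $ED_xF$ centred in $x$, and $F_2$ is $ED_yD_xF$ centred in each variable.

To justify the bound on $V_3$, note that $F$ and $D_{X_1}D_{X_2}F(X_3,\dots,X_n)$ have the same Hoeffding components on index sets containing $\{1,2\}$. The double integral thus dominates the total variance of the components on sets strictly containing $\{1,2\}$. It remains to sum over pairs.

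By (10), centring changes any kernel dominated by $C\sum_l\gamma_l(\chi_l^\theta+\chi_l^{\theta'})$ by only $O(1/n)$.

*Proof of (i) for $\delta\le3/4$.* Consider the pairs $x=\theta-z$, $y=\theta+z'$ with
$$z,z'\in[x_u,x_{u+h}),\qquad z<x_u+t,\qquad u\in\mathcal D_L\cap[1/4,1/2].$$
They form a set of $P_0\otimes P_0$-measure $\gtrsim t\wedge h$. On this set $\chi_L^\theta=1$. Also $\chi_L^{\theta'}=0$, because $|x-\theta'|<x_u\le|y-\theta'|$.

All the $\kappa_l$ are positive. Hence (8) and Lemmas 1 and 7 give, on this set,
$$ED_yD_xF\ge E\kappa_L(N_L^\theta(x))-C\sum_{l<L}\gamma_l\big(R+2^{-l}+\mu_l^{-1/2}\big)\gtrsim\gamma_L .$$
Thus $V(\theta,\theta')\ge C^{-1}(t\wedge h)/h^2-C$ by (17). By (12), this proves (i).

*Proof of (ii) for $\delta\le3/4$.* Let $(X_i,X_i')$ be i.i.d. maximal couplings of $P_0$ and the law of $X_1-\tau$. By equivariance, $\operatorname{Var}F(X')=V(\theta+\tau,\theta'+\tau)$.

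Since $|p_0(\cdot+\tau)-p_0|\lesssim Rp_0$, we have $P(X_1\ne X_1')\lesssim R$. For the same reason, the counts of the two samples in a cell of level $l$ differ by at most a binomial variable of mean $O(R\mu_l)$. By Lemma 7, the values of $D_xF$ on the two samples differ in $L^2$ by at most a multiple of
$$\sum_l\gamma_l\big\{R\mu_l+(R\mu_l)^{1/4}\big\}\lesssim R+R^{1/4}b .$$
Apply the Efron–Stein inequality to the pairs, treating $X_1=X_1'$ and $X_1\ne X_1'$ separately. This gives
$$\operatorname{Var}(F(X)-F(X'))\lesssim n\big\{(R+R^{1/4}b)^2+R\sup e^2\big\}\le n^{-c}nb^2 .$$
Since $\operatorname{Var}F(X)\prec nb^2=s^2n^{o(1)}$, (ii) follows.

*Proof of (iii).* This statement implies (i) and (ii) for $\delta>3/4$.

The $(l,l')$ term of (4) is nonnegative and at most $C\gamma_l\gamma_{l'}(n^2+\mu_l^{3/2}\mu_{l'}^{3/2})$. So $\sigma_n^2\lesssim h^{-2}+nh$ by (9). The term $l=l'=L$ gives the reverse bound, because $f_0$ is not constant. Note that $h^{-2}+nh\asymp nb^2/h$.

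Put $Q=\sigma_n\sqrt R$, so that $Q^2\asymp n^{\eta_0}s^2$. It suffices to compute $V$ up to $O(n^{-c}Q^2)$, with $c$ independent of the small number $\eta_0$.

Let $\mathcal L=\{l:|l-L|\le c'\log n\}$. By (12), we can choose $c'$ so that $R2^l+2^{-l}\le n^{-c}$ on $\mathcal L$. By geometric decay, restricting the sums in (4) or (9) to $\mathcal L$ changes them by a relative amount $O(n^{-c})$.

For dyadic $u$, put $C_u=\{\pm x_u\}+[\theta',\theta]$. For $l\in\mathcal L$, the sets $C_u$ with $u\in\mathcal D_l$ are disjoint, and
$$P_0(C_u)=2t\,p_0(x_u)(1+O(R)).$$
Up to null sets, they describe all changes of cell when $\theta'$ is replaced by $\theta$. A point of $C_u$ moves between the two intervals of level $l$ adjacent to $u$, in a direction that does not depend on $l$. Every other point stays in its interval.

*First order component.* The function $z\mapsto E\psi_l(\mathrm{Bin}(n-1,z))$ has derivative $(n-1)E\kappa_l(\mathrm{Bin}(n-2,z))$. By Lemma 7, this derivative is $nc_l(u)(1+O(n^{-c}))$ when $z=2^{-l}f_0(u)(1+O(n^{-c}))$.

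Let $l\in\mathcal L$. If $x\in C_u$ with $u\in\mathcal D_l$, then
$$P_0(A_l^\theta(x))-P_0(A_l^{\theta'}(x))=\pm4^{-l}f_0'(u)+O(8^{-l}+2^{-l}R).$$
For other $x$, this difference is $O(2^{-l}R)$. The levels outside $\mathcal L$ are controlled by (15). Since $R\le n^{-c}Q/\sqrt n$, it follows from (7) that
$$ED_xF=\sum_u\pm1_{C_u}(x)f_0'(u)\sum_{l\in\mathcal L:\,u\in\mathcal D_l}n4^{-l}c_l(u),$$
up to an error of $L^2(P_0)$ norm $O(n^{-c}Q/\sqrt n)$.

The right side has norm $O(Q/\sqrt n)$ and is supported on a set of probability $O(n^{-c})$. Its mean is therefore negligible. Consequently
$$n|F_1|_2^2=2tn^3\sum_{l,l'\in\mathcal L}\sum_{u\in\mathcal D_{l\wedge l'}}p_0(x_u)f_0'(u)^24^{-l-l'}c_l(u)c_{l'}(u)+O(n^{-c}Q^2). \tag{18}$$

*Higher order components.* Put $\xi_l=\chi_l^\theta-\chi_l^{\theta'}$. If $\xi_l(x,y)\neq0$, then one of $x,y$ lies in $B_l$, and they share a cell for $\theta$ or for $\theta'$. Hence $|\xi_l|_2^2\lesssim R$. By (8),
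$$D_yD_xF=\sum_l\kappa_l(N_l^\theta(x))\xi_l(x,y)+\sum_l\big\{\kappa_l(N_l^\theta(x))-\kappa_l(N_l^{\theta'}(x))\big\}\chi_l^{\theta'}(x,y).$$
Take $L^2$ norms jointly in $x$, $y$ and the sample. By Lemma 7 and (15), the second sum has norm at most a multiple of
$$\sum_l\frac{2^{-l/2}}{a_l+\mu_l}\gamma_l|\lambda_l|_2\lesssim\frac{1}{\sqrt n\sqrt{nh}}\cdot\frac Q{\sqrt n}\le n^{-c}Q/n .$$

The $l$th term of the first sum has norm $O(\gamma_l\sqrt R)$, and $\gamma_L\sqrt R\lesssim Q/n$. We may therefore drop the levels outside $\mathcal L$. On $\mathcal L$, Lemma 7 gives $\|\kappa_l(N_l^\theta(x))-c_l(T(x))\|_2\lesssim n^{-c}\gamma_l$. Thus $D_yD_xF$ is within $O(n^{-c}Q/n)$ of the deterministic kernel
$$H(x,y)=\sum_{l\in\mathcal L}c_l(T(x))\,\xi_l(x,y).$$
It follows that $V_3\lesssim n^{-c}Q^2$ and $|F_2-H|_2\lesssim n^{-c}Q/n$.

To compute $|H|_2^2$, take $l\le l'$ in $\mathcal L$, and let $C_*=\bigcup_{u\in\mathcal D_{l'}}C_u$. The product $\xi_l\xi_{l'}$ vanishes if neither point lies in $C_*$. The pairs with both points in $C_*$ and $\xi_{l'}\ne0$ have measure $O(R^22^{l'})=O(n^{-c}R)$.

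Suppose that $x\in C_u$ with $u\in\mathcal D_{l'}$, and that $y\notin C_*$. Then $\xi_l\xi_{l'}=1$ if $u\in\mathcal D_l$ and $T(y-\theta)$ lies in one of the two intervals of level $l'$ adjacent to $u$. Otherwise the product is zero. The points $y$ in question have probability $2^{1-l'}f_0(u)(1+O(n^{-c}))$.

The case with $x$ and $y$ exchanged contributes equally. In both cases, $c_l(T(x))=c_l(u)(1+O(n^{-c}))$, and likewise for $l'$. Hence
$$\binom n2|F_2|_2^2=2tn^2\sum_{l,l'\in\mathcal L}\sum_{u\in\mathcal D_{l\wedge l'}}p_0(x_u)f_0(u)2^{1-(l\vee l')}c_l(u)c_{l'}(u)+O(n^{-c}Q^2).$$
Adding (18) and comparing with (4) completes the proof. □

### 3.3 Proof of Theorem 2

The order of $\sigma_n$ is given by Lemma 3. Let $\varrho=(2\sigma_n/(n\mathcal I))^{2/3}$. Then $\varrho\asymp r$ and $\sigma_n\sqrt\varrho=n\mathcal I\varrho^2/2\asymp s$. By (14), it is enough to find the limit of $\hat\theta/\varrho$.

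Fix $z\in\mathbb R$, and take $S_1=\mathcal G\cap[-R,z\varrho]$ and $S_2=\mathcal G\cap(z\varrho,R]$. Since $|\hat\theta|\le R$ with probability tending to one,
$$P(\Delta(Z+M)>0)-o(1)\le P(\hat\theta\le z\varrho)\le P(\Delta(Z+M)\ge0)+o(1).$$
By Lemma 3(iii), Lemma 4 applies with $G=\sigma_nW$.

By Lemma 2 and (5), $M(\varrho y)/(\sigma_n\sqrt\varrho)=-y^2(1+o(1))$, uniformly for $|y|\le R/\varrho$. The rescaled grid has mesh tending to zero and range tending to infinity. Brownian scaling therefore gives
$$\frac{\Delta(\sigma_nW+M)}{\sigma_n\sqrt\varrho}\to^d\sup_{y\le z}\{W(y)-y^2\}-\sup_{y\ge z}\{W(y)-y^2\}.$$
The maximiser of $W(y)-y^2$ is almost surely unique and has a density [10], [19]. So the limit has no atom at zero, and it is positive exactly when the maximiser is less than $z$. Since $\varepsilon_n=o(s)$ in Lemma 4, the theorem follows. □

## 4 Appendix: remaining proofs

### 4.1 Proof of Theorem 3

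Write $\beta=\beta_n$, and let a tilde denote convolution with $\beta^{-1}k(\cdot/\beta)$. Call a random function *negligible* if its increment between $0$ and $\theta$ is $o_P(1)(1+n\theta^2)$, uniformly on $\Theta$.

By Lemma 2, $\Lambda=\Lambda^*+\varphi+Y$ up to an additive constant. Here $\varphi=M+nK=O(nb\theta^2)$, and $Y$ is centred with $\|Y(\theta)\|_2\lesssim\sqrt n\,b$. The functions $M$ and $K$ are even, as one sees by replacing $X$ with $-X$.

First, $\|\tilde Y'(\theta)\|_2\lesssim\sqrt n\,b/\beta$. Therefore
$$E\sup_\Theta\frac{|\tilde Y(\theta)-\tilde Y(0)|}{1+n\theta^2}\le\int_\Theta\frac{E|\tilde Y'(y)|}{1+ny^2}\,dy\lesssim b/\beta\to0,$$
and $\tilde Y$ is negligible.

Next, $\tilde\varphi'(0)=0$, and $|\tilde\varphi''|\lesssim nb$ on $[-\beta,\beta]$. For $|\theta|>\beta$, we have $|\tilde\varphi(\theta)|+|\tilde\varphi(0)|\lesssim nb\theta^2$. So $\tilde\varphi$ is negligible.

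Finally, $\tilde\Lambda^*-\Lambda^*$ is a sum of $n$ i.i.d. functions whose first two derivatives are uniformly $O(\beta)$. Its mean is even, so its derivative at $0$ is $O_P(\sqrt n\beta)$. It is negligible by Taylor's formula.

The second derivative of $\Lambda^*+nK$ is a centred sum of uniformly smooth i.i.d. functions, and is therefore uniformly $O_P(\sqrt n)$. Altogether,
$$\tilde\Lambda(\theta)-\tilde\Lambda(0)=-\theta\sum_i\frac{p_0'}{p_0}(X_i)-nK(\theta)+o_P(1)(1+n\theta^2)$$
uniformly on $\Theta$. Set $\theta=z/\sqrt n$. By (5) and dominated convergence, the unnormalised density of $z$ is within $o_P(1)$, in $L^1(\mathbb R)$, of
$$\pi(0)\exp\Big\{-\frac z{\sqrt n}\sum_i\frac{p_0'}{p_0}(X_i)-\frac{\mathcal Iz^2}2\Big\}.$$
Normalising proves the theorem. □

### 4.2 Gaussian comparison and near ties

The next proof uses Lindeberg's method with a smoothed maximum, as in [11] and, for martingales, [4]. The part specific to Pólya trees is the concentration of the conditional covariances. We write $U^\varepsilon$ for the open $\varepsilon$-neighbourhood of $U$.

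**Lemma 4.** *Let $\eta_0$ be small enough. For each $c>0$, the following holds for all sufficiently small $c_1>0$, with $\varepsilon_n=n^{-c_1}s$.*

*Let $S=S_1\cup S_2\subset\mathcal G\cap[-R,R]$, and let $G$ be a centred Gaussian vector on $S$ with*
$$|\operatorname{Var}(G(\theta)-G(\theta'))-V(\theta,\theta')|\le n^{-c}s^2\qquad(\theta,\theta'\in S).$$
*Then, for every $y\in\mathbb R^S$ and every interval $U$,*
$$P(\Delta(Z+y)\in U)\le P(\Delta(G+y)\in U^{\varepsilon_n})+n^{-c_1}.$$
*The same holds with $Z$ and $G$ exchanged.*

*Proof.* Replace each maximum in $\Delta$ by $\alpha^{-1}\log\sum_\theta e^{\alpha z(\theta)}$, where $\alpha=4\log|S|/\varepsilon_n$. This changes $\Delta$ by at most $\varepsilon_n/4$. Composing with a smooth cutoff gives a function $\Psi$ with
$$1\{\Delta(z+y)\in U\}\le\Psi(z)\le1\{\Delta(z+y)\in U^{\varepsilon_n}\}.$$
For $i=2,3$, the absolute values of its partial derivatives of order $i$ sum to $O(\alpha^i)$. It is invariant under adding a constant to $z$. It suffices to bound $|E\Psi(Z)-E\Psi(G)|$.

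We use (16) and Lemma 1 with $t=R$, so that $\sup e\prec b$ and $n|e|_2^2\prec n^{\eta_0}s^2$. The conditional covariance of $d_j$ given the past is
$$\Gamma_j(\theta,\theta')=P_0(k_j^\theta k_j^{\theta'})-P_0k_j^\theta\,P_0k_j^{\theta'}.$$

For $i<j$, replace $X_i$ by an independent copy $X_i'$, and condition on $X_i=z$ and $X_i'=z'$. By (8) and Lemma 7, $k_j^\theta(x)$ changes in $L^p$ by at most a multiple of
$$\sum_l\gamma_l\big\{(\chi_l^\theta+\chi_l^0)(x,z)+(\chi_l^\theta+\chi_l^0)(x,z')\big\}.$$
By (10), the integral of this bound in $x$ is $O(1/n)$. Under the same conditioning, both versions of $k_j^\theta(x)$ have $L^p$ norm $\lesssim e(x)+\sum_l\gamma_l\prec b$.

By the Hölder and Minkowski inequalities, each entry of $\Gamma_j$ thus changes by $\prec b/n$. Burkholder's inequality [16, Theorem 2.10], applied to the Doob decomposition of this entry, yields
$$\max_{\theta,\theta'}|\Gamma_j(\theta,\theta')-E\Gamma_j(\theta,\theta')|\prec b/\sqrt n .$$

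Let $G_j$ be independent centred Gaussian vectors with covariances $E\Gamma_j$, independent of the sample. We have
$$E\max_\theta|d_j(\theta)|^3+E\max_\theta|G_j(\theta)|^3\prec P_0e^3\prec b\,n^{\eta_0}s^2/n .$$
Replace $d_j$ by $G_j$ one index at a time, expanding $\Psi$ around $\sum_{i<j}d_i+\sum_{i>j}G_i$. The linear terms have mean zero. The quadratic terms differ through $\Gamma_j-E\Gamma_j$. Hence
$$\Big|E\Psi(Z)-E\Psi\Big(\sum_jG_j\Big)\Big|\prec\varepsilon_n^{-2}\sqrt n\,b+\varepsilon_n^{-3}b\,n^{\eta_0}s^2 .$$

The vector $\sum_jG_j$ has the covariance of $Z$. Subtract from it and from $G$ their values at one point of $S$. This leaves $\Psi$ unchanged, and the covariances then differ by $O(n^{-c}s^2)$. Gaussian interpolation bounds the remaining error by $C\alpha^2n^{-c}s^2$.

By (11) and $s\ge n^{1/9-o(1)}$, the total error is at most $n^{-c_1}$ for small $\eta_0$ and $c_1$. □

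Anti-concentration bounds for differences of Gaussian maxima are given in [3]. We use the following version, which involves only increments.

**Lemma 5.** *Let $G$ be centred Gaussian on $S_1\cup S_2$. Suppose that $\operatorname{Var}(G(\theta)-G(\theta'))\ge d^2>0$ for $\theta\in S_1$ and $\theta'\in S_2$. Then, for every vector $y$ and every $\varepsilon>0$,*
$$P(|\Delta(G+y)|\le\varepsilon)\le18\,\varepsilon\,d^{-2}\,E\max G .$$

*Proof.* Let $G'$ be an independent copy of $G$, and put $\tau=6\varepsilon/d$. Consider
$$Y=E[\max(G+y+\tau G')\,|\,G]-\max(G+y).$$
By Jensen's inequality, $Y\ge0$.

On the event in the statement, let $\theta$ be a global maximiser of $G+y$, and let $\theta'$ be a maximiser over the set $S_i$ not containing $\theta$. Keeping only these two coordinates gives
$$Y\ge E\big[(\tau G'(\theta')-\tau G'(\theta)-\varepsilon)_+\,\big|\,G\big]\ge\tau d/3-\varepsilon=\varepsilon .$$
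On the other hand, $G+\tau G'$ has the law of $\sqrt{1+\tau^2}\,G$. Hence $EY\le(\tau^2/2)E\max G$, and Markov's inequality concludes. □

### 4.3 Passing to a grid

**Lemma 6.** *With probability $1-O(1/n)$, one has $|\Lambda(\theta')-\Lambda(\theta)|\le C\log n$ for all $\theta\in\mathcal G$ and all $\theta'$ with $|\theta'-\theta|\le n^{-5}$.*

*Proof.* Let $J=\lceil3\log_2n\rceil$ and fix $\theta\in\mathcal G$. Call an index $i$ exceptional in either of two cases:

- the interval of level $J$ containing $T(X_i-\theta')$ is not constant over $|\theta'-\theta|\le n^{-5}$;
- $X_i\in A_J^\theta(X_j)$ for some $j<i$.

Given the earlier observations, this has probability $O(2^Jn^{-5}+n2^{-J})=O(n^{-2})$. The probability of at least six exceptional indices is therefore $O(n^{-6})$. By a union bound, with probability $1-O(1/n)$ every grid point has at most five.

Delete the exceptional observations. The others occupy distinct intervals of level $J$, which do not depend on $\theta'$. Since $\psi_l(0)=0$, the corresponding value of (6) does not depend on $\theta'$.

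The functions $\psi_l$ are uniformly bounded, and $0\le\psi_l(z)\le z/a_l$. Restoring one deleted observation thus changes (6) by $O(\log n+J+\sum_{l>J}a_l^{-1})=O(\log n)$. Finally, $\sum_i\log g(X_i-\theta')$ varies by $O(n^{-4})$. □

### 4.4 A lemma on binomial variables

**Lemma 7.** *Let $p\ge2$. If $Y$ is a sum of independent variables in $\{0,\pm1\}$, and the expected number of nonzero terms is $\lambda$, then $\|Y-EY\|_p\lesssim\lambda^{1/2}+\lambda^{1/p}$.*

*Let each of $N,N'$ be binomial or constant, with mean $\asymp\mu_l$. They need not be independent. Then $E\kappa_l(N)\asymp\|\kappa_l(N)\|_p\asymp\gamma_l$, and*
$$\|\psi_l(N)-\psi_l(N')\|_p\lesssim\gamma_l\|N-N'\|_{2p},\qquad \|\kappa_l(N)-\kappa_l(N')\|_p\lesssim\frac{\gamma_l\|N-N'\|_{2p}}{a_l+\mu_l}.$$
*Also, $|\kappa_l(z)-\psi_l'(z)|\lesssim\gamma_l/(a_l+\mu_l)$ for $z\asymp\mu_l$.*

*Proof.* The first claim is Rosenthal's inequality. Since $a_1\le a_l\le a_{l+1}\lesssim a_l$, differentiation gives, for $z\ge0$,
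$$\psi_l'(z)\asymp\kappa_l(z)\asymp\frac{a_l}{(a_l+z)^2},\qquad|\psi_l''(z)|+|\kappa_l'(z)|\lesssim\frac{a_l}{(a_l+z)^3}.$$
The bound $P(N<EN/2)\le e^{-EN/8}$ implies that $\|(a_l+N)^{-1}\|_q\lesssim(a_l+\mu_l)^{-1}$ for every $q\geq1$. The same holds for $N'$.

The upper bounds now follow from the mean value theorem and Hölder's inequality. The lower bound on $E\kappa_l(N)$ follows from Jensen's inequality, applied to $z\mapsto a_l/(a_l+z)^2$. □
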